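# Online Markov Decision Processes with a Hidden State

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning in a known finite Markovian environment whose state cannot be observed. An oblivious adversary picks a reward function for every time step, and the function is revealed once the step is over. The learner is compared with controllers that act on the observations through a memory of any finite size. When the state is visible and all policies mix, regret of order $\sqrt T$ is known to be attainable with no dependence on the number of states. With a hidden state, the general $\sqrt T$ bounds grow polynomially with the number of observations and the size of the memory. We prove that every such environment admits a single learner whose regret against every controller $\pi$ is $\tilde O(\tau_\pi\sqrt{T\ln|\mathcal A|})$, where $\tau_\pi$ is the mixing time of that controller and $\mathcal A$ is the action set. The bound does not involve the numbers of states, observations or memory states, and it is tight up to logarithmic factors.**

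## I. Introduction

We consider an agent that controls a Markovian system through an imperfect sensor. In step $t$ the system is in state $x_t$. The agent sees an observation $o_t$, chooses an action $a_t$ and earns $r_t(x_t,a_t)$. It knows the dynamics and the sensor. The reward functions $r_t$ stand for the part of the world that is too hard to model, and they are arbitrary. The goal is to earn nearly as much as the best controller in hindsight.

For a visible state, this is the online Markov decision process (MDP) of Even-Dar et al. [9]. Their theorem, as corrected and sharpened by Neu et al. [14, Theorem 2], gives regret $O(\tau^{3/2}\sqrt{T\ln|\mathcal A|})$ if every policy mixes within time $\tau$. The number of states does not appear, so the Markovian part of the model may be as detailed as one likes. However, a detailed model of a plant, a network or a population of users contains variables that nobody can measure. We ask whether the size of the model still has no effect on the regret when such variables are present.

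The answer is yes. We show that, with no assumption on the environment, one learner has regret

$$\tilde O\big(\tau_\pi\sqrt{T\ln|\mathcal A|}\big)$$

against all finite-memory controllers $\pi$ simultaneously. Up to logarithmic factors, this rate cannot be improved even if the state is visible and all policies mix. The result concerns the regret that is attainable. Our learner is not computationally efficient.

Table I lists the closest earlier results. The methods of [6], [8], [9], [14] run an experts algorithm in each state or optimize over occupancy measures, and both approaches need the state. Methods that switch rarely among finitely many policies [1], [11] do not need it, but they pay for the size of the class. For deterministic controllers with observation set $\mathcal O$ and memory set $\mathcal M$, the price is $\ln|\Pi|\approx|\mathcal O||\mathcal M|\ln(|\mathcal A||\mathcal M|)$. Recent work in online control likewise aggregates over a given class of controllers [13], [19]. The general bound of Bhatia and Sridharan [3] contains a stability term that must be controlled separately. Controlling it by blocking, as in [2], leads to regret of order $T^{2/3}$. For partially observed linear systems with convex costs, $\sqrt T$ regret follows from a convex parametrization of the controllers [18].

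| paper | state | competitors | regret bound |
|---|---|---|---|
| [9], [14] | visible | all policies, all assumed to mix | $O(\tau^{3/2}\sqrt{T\ln\lvert\mathcal A\rvert})$ |
| [6], [8] | visible | all policies, all assumed to mix | $\tilde O(\sqrt{\tau T\ln(\lvert\mathcal X\rvert\lvert\mathcal A\rvert)})$ |
| [7] | visible | deterministic policies, diameter $D$, one self-loop | $\tilde O(D^2\sqrt{\lvert\mathcal X\rvert T})$ |
| method of [1], [11] | hidden | a finite set $\Pi$ of mixing controllers | $\mathrm{poly}(\tau)\sqrt{T\ln\lvert\Pi\rvert}$ |
| this paper | hidden | all controllers | $\tilde O(\tau_\pi\sqrt{T\ln\lvert\mathcal A\rvert})$ |

TABLE I. Regret bounds for known dynamics and full information about the rewards.

The problem does not reduce to the visible case by treating recent observations as the state. Suppose that in each step a fair coin is shown to the agent and added modulo 2 to a hidden bit. This chain mixes in two steps. Yet an observer who knows the initial bit knows it forever, and one who does not never learns it. So a system can forget its past while the agent's belief about it does not.

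Our proof uses several known tools:

- the passage to a Bayesian problem through the minimax theorem, as in [5];
- truncation of the span of a value function, as in [10];
- accounting by Bellman gaps, as in the performance difference lemma [9], [14] and in information relaxation [4];
- comparison with uniformly random trajectories [12], combined with a change of measure for martingales [17].

The new part is an induction over time scales. We represent the shortfall of a controller on a time block by a random quantity that is almost increasing along every sample path. This quantity can be truncated at $\tilde O(\tau)$ on blocks of any length, and the truncation survives the merging of adjacent blocks. On scale $\ell$ there are $T/\ell$ blocks, and a controller can influence a block only through $\tilde O(\ell)$ actions. Each scale therefore costs $\tilde O(\tau\sqrt{(T/\ell)\,\ell\ln|\mathcal A|})$.

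Section II defines the problem and Section III discusses the conditions on the dynamics. Section IV describes the learner and states the results, which are proved in Section V.

## II. Notation and Problem Definition

An *environment* consists of finite sets $\mathcal X$, $\mathcal O$ and $\mathcal A$ of states, observations and actions, a transition kernel $P(x'|x,a)$, a sensor $\phi:\mathcal X\to\mathcal O$ and an initial distribution $P_1$. A noisy sensor is covered by including its output in the state. We assume $|\mathcal A|\ge2$ and fix a horizon $T\ge2$. The notation $\tilde O$ hides powers of $\ln T$. The letters $c,C,C_1,\dots$ denote positive universal constants.

A *controller* $\pi$ has a finite memory set, an initial memory value and a kernel $\pi(a,m'|o,m)$. In step $t$ it draws $(a_t,m_{t+1})$ from $\pi(\cdot|\phi(x_t),m_t)$. The pairs $(x_t,m_t)$ form a Markov chain, whose transition matrix we denote by $P^\pi$. The stationary policies of an MDP are the memoryless controllers for the sensor $\phi(x)=x$.

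### A. Online learning with a hidden state

Let $\mathcal R$ be a known set of functions $\mathcal X\times\mathcal A\to[0,1]$. Unless stated otherwise, it contains all of them. The adversary fixes $\omega=(r_1,\dots,r_T)\in\mathcal R^T$ in advance, and $x_1$ is drawn from $P_1$. In step $t$ the learner sees $o_t=\phi(x_t)$, chooses $a_t$, and is then told the function $r_t$. It need not be told the value $r_t(x_t,a_t)$.

Let $\widehat R_T$ be the expected total reward of the learner. Let $R_T^\pi$ be the expected total reward of $\pi$, run from the first step. The *regret against $\pi$* is $R_T^\pi-\widehat R_T$.

## III. Assumptions on the Dynamics

The *mixing time* $\tau_\pi$ of a controller is the least integer $\tau\ge1$ such that

$$\|(\mu-\mu')(P^\pi)^\tau\|_1\le e^{-1}\|\mu-\mu'\|_1$$

for all distributions $\mu,\mu'$. It is infinite if there is no such integer. The uniform mixing condition of [9], [14] with parameter $\tau$ implies $\tau_\pi\le\lceil\tau\rceil$ for every stationary policy.

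We use only two consequences of mixing, and we state them separately. Put $\varepsilon=T^{-2}$.

**Assumption B1:** There are a controller $\pi_0$, a distribution $\mu_0$ on $\mathcal X$ and an integer $H_0\ge1$ with the following property. From any state, and after any number $n\ge H_0$ of steps of $\pi_0$, the law of the state is within total variation distance $\varepsilon$ of $\mu_0$.

Thus the learner can reset the system by running $\pi_0$ and discarding what it sees meanwhile.

**Definition:** A controller $\pi$ is *$H$-forgetful* if for each $r\in\mathcal R$ there is a number $\rho^\pi(r)\in[0,1]$ such that

$$\big|\mathbb E^\pi[r(x_{1+n},a_{1+n})\mid x_1=x,\ m_1=m]-\rho^\pi(r)\big|\le\varepsilon\tag{1}$$

for all $x$, $m$ and $n\ge H$. The set of these controllers is denoted by $\Pi_H$.

Suppose $\tau_\pi<\infty$ and $H=\tau_\pi\lceil2\ln T\rceil$. After $H$ or more steps, the chain $P^\pi$ is within total variation distance $\varepsilon$ of its stationary law. Hence $\pi\in\Pi_H$, and B1 holds with $\pi_0=\pi$ and $H_0=H$. Forgetfulness is weaker than mixing, because it constrains only expected rewards.

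## IV. Learning with a Hidden State

### A. Preliminaries

Assume B1. We may take $\mathcal R$ to be finite, since rounding each reward function to a finite $1/T$-net of $\mathcal R$ in the supremum norm changes the regret by at most 2.

We first construct a learner for a known *prior*, that is, a distribution of $\omega$. Let $\mathcal F_t=\sigma(r_1,\dots,r_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Set $r_t=0$ for $t>T$. Write $\rho_t^\pi=\rho^\pi(r_t)$, with $\rho^\pi(0)=0$.

A *record* is a word $h=(o_1,a_1,\dots,o_n,a_n)$, $n\ge0$, that has positive probability when $x_1\sim\mu_0$ and the listed actions are played. Its *length* is $n$, and each pair $(o_i,a_i)$ is a *symbol*. The empty record is $\emptyset$.

Let $p(o|h)$ be the conditional law of the next observation. For $n\ge1$ let $r(h)=\mathbb E[r(x_n,a_n)\mid h]$. Neither quantity depends on the controller that produced $h$, because a controller learns about the state only through the observations.

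Fix $H\ge H_0$. We define $\mathcal F_t$-measurable values $V_t(h)$ by backward recursion, and write $U_t=V_t(\emptyset)$. For $t>T$ all the quantities below are zero, and in general

$$
\begin{aligned}
Q_t(h,o,a)&=\mathbb E_t\big[r_t(hoa)+V_{t+1}(hoa)\big],\\
G_t(h)&=\textstyle\sum_o p(o|h)\max_aQ_t(h,o,a),\\
U_t&=\max\{G_t(\emptyset),\ \mathbb E_tU_{t+1}\},\\
V_t(h)&=\min\big\{U_t+2H,\ \max\{G_t(h),\ \mathbb E_tU_{t+H}\}\big\}\qquad(h\ne\emptyset).
\end{aligned}\tag{2}
$$

Here $G_t$ is the value of acting, $\mathbb E_tU_{t+H}$ is the value of starting a reset, and $\mathbb E_tU_{t+1}$ is the value of prolonging a finished reset. The cap $U_t+2H$ prevents any record from being valued far above a fresh start. The process $U_t$ is a supermartingale, and we call

$$\alpha_t^H=U_t-\mathbb E_tU_{t+1}\ \ge 0$$

the *predicted gain* in step $t$.

### B. The algorithm

Let $\mathcal H$ be the set of those numbers $H_0,2H_0,4H_0,\dots$ that are smaller than $T$. Let $\Gamma=C_3\sqrt{T\ln|\mathcal A|}\,(\ln T)^{11/2}$, with $C_3$ chosen in Section V-B. Define the benchmark

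$$R^*(\omega)=\max_{H\in\mathcal H}\Big\{\sup_{\pi\in\Pi_H}R_T^\pi-\Gamma H\Big\},\tag{3}$$

and let $H^*=H^*(\omega)$ attain the maximum. Put $q_t(H)=\mathbb P[H^*=H\mid\mathcal F_t]$.

**Algorithm 1** (learner for a known prior)

1) Using private randomness, draw $\widehat H_1\sim q_1$. Obtain $\widehat H_{t+1}$ from $\widehat H_t$ by a maximal coupling of $q_t$ and $q_{t+1}$. A *phase* is a maximal time interval on which $\widehat H_t$ has a constant value $H$. Within a phase, use the values (2) for that $H$.
2) Begin each phase with a *reset*: start $\pi_0$ from its initial memory, run it for $H$ steps, and set the record to $\emptyset$.
3) If the record is $\emptyset$ and $G_t(\emptyset)<\mathbb E_tU_{t+1}$, run $\pi_0$ for one more step and leave the record empty.
4) If the record is $h\ne\emptyset$ and $G_t(h)<\mathbb E_tU_{t+H}$, start a reset.
5) Otherwise, play an action $a_t$ that maximizes $Q_t(h,o_t,\cdot)$, and append $(o_t,a_t)$ to the record. If $p(o_t|h)=0$, act arbitrarily from then on.

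The learner for the adversarial problem is an optimal mixed strategy in the finite zero-sum game with payoff $R^*(\omega)-\widehat R_T$. Algorithm 1 serves to bound the value of this game.

### C. Main result

**Theorem 1 (Regret with a hidden state):** For every environment and every $T\ge2$ there is a learner such that, for every reward sequence and every controller $\pi$,

$$R_T^\pi-\widehat R_T\le C\,\tau_\pi\sqrt{T\ln|\mathcal A|}\,(\ln T)^{13/2}.$$

Theorem 1 is a consequence of the following more general statement.

**Theorem 2 (Regret against forgetful controllers):** Let B1 hold and let $\mathcal R$ be arbitrary. There is a learner such that, for every $\omega\in\mathcal R^T$, every $H\ge H_0$ and every $\pi\in\Pi_H$,

$$R_T^\pi-\widehat R_T\le C\,H\sqrt{T\ln|\mathcal A|}\,(\ln T)^{11/2}.$$

The next result shows that the rate is tight and that B1 cannot be dropped from Theorem 2. Part (a) is an adaptation of the standard lower bound for prediction with expert advice.

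**Theorem 3 (Lower bounds):**

(a) Let $\tau\ge4$ be an integer and let $T\ge4\tau^2\ln|\mathcal A|$. There is an environment with a visible state in which all memoryless controllers have $\tau_\pi\le\tau$, and in which every learner has worst-case regret at least $c\,\tau\sqrt{T\ln|\mathcal A|}$ against them.

(b) For every $T\ge2$ there are an environment with four actions and a set $\mathcal R$ for which every learner has worst-case regret at least $T^{2/3}/36$ against $\Pi_1$.

### D. Discussion and future work

*a) Feedback:* Theorem 1 has no counterpart under bandit feedback. Suppose the observations are independent and uniform on a set of size $T^2$, and each has its own randomly chosen rewarding action. A bandit learner then almost never meets an observation twice, so its regret is linear. Some measure of size must therefore enter a bandit bound, such as the inverse of the smallest stationary probability used in [14].

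*b) Tuning and complexity:* The learner does not need to know the mixing time of the best controller. It is, however, defined by a very large matrix game. Planning with a hidden state is PSPACE-hard even for known rewards [16], so we do not expect an efficient version in general. An explicit algorithm that is efficient given a planning oracle would be of interest. We have not tried to minimize the power of $\ln T$.

*c) Assumptions on the dynamics:* The exponent in Theorem 3(b) is tight. Fix $H$ and a prior, and cut time into blocks of length $\ell$. In each block, run a controller in $\Pi_H$ whose predicted total of $\rho_t^\pi$ is nearly largest. Lemma 2 below, applied with one trajectory of length $H+1$ started from $P_1$, bounds the regret by $\tilde O(TH/\ell+\sqrt{\ell TH\ln|\mathcal A|})$. This argument does not use B1. Against forgetful controllers, the ability to reset thus lowers the size-independent regret exponent from $2/3$ to $1/2$.

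## V. Proofs

We begin with the lower bounds, which are short and independent of the rest. We then derive Theorems 1 and 2 from two propositions, whose proofs fill the remaining subsections.

### A. Proof of Theorem 3

(a) Let $n=\lfloor\tau/4\rfloor$. In each step the system returns to a root with probability $1/\tau$, whatever the action. The state stores the time since the last return, capped at $2n$, and the first $n$ actions taken since then. The system starts at the root. Since $(1-1/\tau)^\tau\le e^{-1}$, every memoryless controller has $\tau_\pi\le\tau$. For $t>2n$, the stored time equals $2n$ with probability $q=(1-1/\tau)^{2n}\ge1/2$.

After the first $2n$ steps, take $m=\lfloor T/n\rfloor-2\ge T/(2n)$ consecutive blocks of length $n$. Draw independent fair bits $\beta_{j,w}$ for $j\le m$ and $w\in\mathcal A^n$. In block $j$, the state with stored time $2n$ and stored word $w$ has reward $\beta_{j,w}$. All other rewards are zero.

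A word that earns reward in block $j$ was completed before that block began. Hence every learner earns $qnm/2$ on average. The controller that always spells $w$ earns $qn\sum_j\beta_{j,w}$.

The expected maximum of $M\ge2$ independent centered Binomial$(m,1/2)$ variables is at least $c\sqrt{m\ln M}$ when $m\ge\ln M$. This condition holds for $M=|\mathcal A|^n$. The average regret is therefore at least $cqn\sqrt{mn\ln|\mathcal A|}$, which proves (a).

(b) Let $n$ be the largest odd integer not exceeding $T^{2/3}$, so that $n\ge T^{2/3}/3$. Split $\{1,\dots,T\}$ into $n$ intervals, each of length at least $\ell=\lfloor T/n\rfloor\ge T^{1/3}/2$.

Actions are pairs $(u,v)\in\{\pm1\}^2$. The visible state consists of a cyclic clock on $\{1,\dots,T\}$ started at 1, the previous value $u^-$ of $u$, and a vector $\zeta\in\{\pm1\}^n$ drawn uniformly in every step. Let $\delta=\mathbb E|\sum_i\zeta_i|/n$. Khintchine's inequality gives $\delta\ge1/\sqrt{2n}$, so $\delta\ell\ge1/3$.

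Let $\chi=1$ if $u\ne u^-$ and the clock is not at the first step of an interval, and let $\chi=0$ otherwise. Let $\psi_i=\delta u$ if the clock is in interval $i$, and let $\psi_i=\zeta_iv$ otherwise. The set $\mathcal R$ consists of the functions

$$r^{i,b}=(3+b\,\psi_i-2\chi)/4,\qquad i\le n,\quad b=\pm1.$$

For $\theta\in\{\pm1\}^n$, let $\pi_\theta$ play $u=\theta_i$ in interval $i$, and $v=\operatorname{sign}\langle\theta,\zeta\rangle$. From any state, after one or more steps, the expectation of $r^{i,b}$ under $\pi_\theta$ is $(3+b\delta\theta_i)/4$. Thus $\pi_\theta\in\Pi_1$.

The adversary draws $\theta$ uniformly and plays $r^{i,\theta_i}$ throughout interval $i$. Then $\pi_\theta$ earns the largest possible reward, $(3+\delta)/4$, in every step. With probability $1/2$ the learner opens interval $i$ with $u=-\theta_i$. It then either changes $u$ and loses at least $1/2$, or keeps $u$ and loses at least $\delta\ell/2\ge1/6$. Its average regret is at least $n/12$. ∎

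### B. Proofs of Theorems 1 and 2

From now on B1 holds, $\mathcal R$ is finite and a prior is fixed. The first proposition says that no forgetful controller earns much more than the sum of the predicted gains.

**Proposition 1:** Let $H_0\le H<T$. With probability at least $1-2T^{-2}$ under the prior, every $\pi\in\Pi_H$ satisfies

$$R_T^\pi\le\sum_{t=1}^T\alpha_t^H+C_1H\sqrt{T\ln|\mathcal A|}\,(\ln T)^{11/2}.$$

The second says that the learner collects these gains.

**Proposition 2:** Algorithm 1 satisfies

$$\mathbb E\,\widehat R_T\ge\mathbb E\sum_{t=1}^T\alpha_t^{H^*}-C_2\sqrt{T\ln T}\;\mathbb E H^*.$$

*Proof of Theorem 2:* The claim is trivial for $H\ge T/2$. If $H_0\le H<T/2$, then $\Pi_H\subseteq\Pi_{H'}$ for some $H'\in\mathcal H$ with $H'\le2H$. We may therefore assume that some class in (3) is nonempty. It suffices to find a learner with $\widehat R_T\ge R^*(\omega)$ for all $\omega$.

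Proposition 1 holds for all $H\in\mathcal H$ outside an event of probability at most $2/T$. On that event we use $R_T^\pi\le T$ and $\alpha_t^H\ge0$. Together with Proposition 2, this gives

$$\mathbb E[R^*-\widehat R_T]\le2+\Big(C_1\sqrt{T\ln|\mathcal A|}\,(\ln T)^{11/2}+C_2\sqrt{T\ln T}-\Gamma\Big)\mathbb E H^*.$$

Since $H^*\ge1$, the right side is nonpositive when $C_3$ is large enough. This holds for every prior. Both players have finitely many deterministic strategies, so von Neumann's minimax theorem gives one randomized learner with $R^*(\omega)-\widehat R_T\le0$ for every $\omega$. ∎

*Proof of Theorem 1:* If no controller has a finite mixing time, there is nothing to prove. Otherwise let $\pi_0$ be a controller with the smallest mixing time. By Section III, B1 holds with $H_0=\tau_{\pi_0}\lceil2\ln T\rceil$. Every $\pi$ with $\tau_\pi<\infty$ lies in $\Pi_H$ for $H=\tau_\pi\lceil2\ln T\rceil\ge H_0$. Now apply Theorem 2. ∎

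### C. General tools for the proofs of Propositions 1 and 2

We first bound the range of the values in (2).

**Lemma 1:** For all $t$ and $h$,

$$U_t-3H\le\mathbb E_tU_{t+H}\le V_t(h)\le U_t+2H.$$

*Proof:* Since $U$ is a supermartingale, $\mathbb E_tU_{t+H}\le\mathbb E_tU_{t+1}\le U_t$. The last two inequalities of the lemma now follow from (2). It also follows that $\sup_hV_t(h)\le1+\mathbb E_t\sup_hV_{t+1}(h)$. Iterating this $H$ times gives

$$U_t\le H+\mathbb E_t\sup_hV_{t+H}(h)\le3H+\mathbb E_tU_{t+H}.\qquad∎$$

A *tape* of $\pi$ is the random sequence of symbols obtained by running $\pi$ from $\mu_0$ and its initial memory. Tapes are independent of $\omega$. The next lemma uses the fact that the law of a short tape cannot depend much on the controller, however complicated the controller is.

**Lemma 2:** Let $s_1<\dots<s_{n+1}$ be times, and let $\xi$ range over $k$-tuples of records of length $\lambda$. For each $\xi$, let $\varphi_i(\xi)$ be $\mathcal F_{s_{i+1}}$-measurable with $|\varphi_i(\xi)|\le\Lambda$. Let $\Phi_i(\pi)$ be the average of $\varphi_i$ over $k$ independent tapes of $\pi$, with $\omega$ held fixed. Then, with probability at least $1-\delta$, all controllers $\pi$ satisfy

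$$\sum_{i=1}^n\big(\Phi_i(\pi)-\mathbb E_{s_i}\Phi_i(\pi)\big)\le\Lambda\sqrt{2n\big(k\lambda\ln|\mathcal A|+\ln(1/\delta)\big)}.$$

*Proof:* Let $\nu_\pi$ be the law of $\xi$ under $\pi$, and let $\nu$ be its law under uniformly random actions. The probability of a record is a product of factors $p(o|h)$ and of action probabilities. Hence $\nu_\pi\le|\mathcal A|^{k\lambda}\nu$.

Put $Z(\xi)=\sum_i(\varphi_i(\xi)-\mathbb E_{s_i}\varphi_i(\xi))$ and fix $\eta>0$. Hoeffding's lemma gives $\mathbb E e^{\eta Z(\xi)}\le e^{\eta^2n\Lambda^2/2}$ for every $\xi$. By Markov's inequality, $\int e^{\eta Z}d\nu\le e^{\eta^2n\Lambda^2/2}/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for all $\pi$,

$$\exp\Big(\eta\int Z\,d\nu_\pi\Big)\le|\mathcal A|^{k\lambda}\,e^{\eta^2n\Lambda^2/2}/\delta.$$

Take logarithms and use the best $\eta$, which is deterministic. ∎

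The last tool compares two almost increasing processes with nearly equal expected futures. It shows that their truncated means can be compared with almost no error, provided the truncation level is raised slightly.

**Lemma 3:** Let $(Y_t)$ and $(Y'_t)$, $s\le t\le e$, be adapted to a filtration $(\mathcal G_t)$, with $Y_s=Y'_s=0$. Let $M_t=\mathbb E[Y_e-Y'_e\mid\mathcal G_t]$. Suppose that for some $L>0$:

1) the one-step increments of both processes are at most $L$;
2) $Y_u\ge Y_t-L$ and $Y'_u\ge Y'_t-L$ whenever $u\ge t$;
3) $|M_t-(Y_t-Y'_t)|\le L$ for all $t$.

Then, for $10L\le z\le y$,

$$\mathbb E\min\{Y_e,y\}\le\mathbb E\min\{Y'_e,y+z\}+\mathbb E[Y_e-Y'_e]+(e-s)L\exp\Big(-\frac{z^2}{1536\,Ly}\Big).$$

*Proof:* Let $\kappa$ be the first time at which $Y_t\ge y+2L$, or $e$ if there is none. We claim that

$$\min\{Y_e,y\}-\min\{Y'_e,y+z\}\le M_\kappa+(Y'_\kappa-y-z)^+.\tag{4}$$

If $\kappa=e$, this holds because $M_e=Y_e-Y'_e$. If $\kappa<e$, then $\min\{Y_e,y\}\le Y_\kappa-2L$, and condition 2 gives

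$$\min\{Y'_e,y+z\}\ge Y'_\kappa-L-(Y'_\kappa-y-z)^+.$$

Condition 3 then yields (4).

By optional stopping, $\mathbb E M_\kappa=\mathbb E[Y_e-Y'_e]$. Also $Y'_\kappa\le(e-s)L$. So it remains to bound the probability that $Y'_\kappa>y+z$.

Let $\kappa'$ be the earlier of $\kappa$ and the first time at which $Y'_t>y+z$. Put $S=Y+Y'$. For $t\le\kappa'$ we have $Y_t\le y+3L$ and $Y'_t\le y+z+L$, and hence $S_t\le4y$.

Let $\theta_i$ be the earlier of $\kappa'$ and the first time at which $S_t\ge2iL$. Then $\theta_0=s$, and $\theta_n=\kappa'$ for $n=\lfloor2y/L\rfloor+1\le3y/L$. Between $\theta_i$ and $\theta_{i+1}$, the sum $S$ grows by at most $4L$. By condition 2, $Y-Y'$ changes by at most $6L$ in absolute value. By condition 3, $|M_{\theta_{i+1}}-M_{\theta_i}|\le8L$.

If $Y'_\kappa>y+z$, then $Y'_{\kappa'}>y+z$, and so

$$M_{\theta_n}-M_{\theta_0}\le(y+3L)-(y+z)+2L\le-z/2.$$

By the Azuma–Hoeffding inequality for the martingale $(M_{\theta_i})_{i\le n}$, this event has probability at most $\exp(-z^2/(512nL^2))\le\exp(-z^2/(1536Ly))$. ∎

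### D. Proof of Proposition 1

Fix $H$ with $H_0\le H<T$. Let $N=2^JH$, where $J$ is the least integer with $N\ge T$. Then $N<2T$. For $0\le j\le J$, let $\mathcal B_j$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of length $2^jH$.

**The ledger of a controller.** Fix $\pi\in\Pi_H$ and a block $B=\{s,\dots,e-1\}$. We simulate $\pi$ on $B$ using a sequence of independent tapes. The simulation is used only in the analysis.

A tape that is *launched* at time $u$ reveals one symbol in each of the steps $u,u+1,\dots$. It keeps doing so after later tapes have been launched. The first tape is launched at time $s-H$. Let $h_t$ be the record revealed before step $t$ by the last tape launched before $t$. In particular, $h_s$ has length $H$.

In step $t\in B$ we do the following.

- If $G_t(h_t)>U_t+2H$, launch the next tape, and set $I_t=1$ and $\bar h_t=\emptyset$. Otherwise set $I_t=0$ and $\bar h_t=h_t$.
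- Let $(o_t,a_t)$ be the symbol revealed by the newest tape, so that $h_{t+1}=\bar h_to_ta_t$.
- Take the last tape launched at or before time $t-H$. Let $\hat r_t=r_t(h)$, where $h$ is the record that this tape has revealed up to and including step $t$.

By (2),

$$V_t(h_t)=V_t(\bar h_t)+2HI_t\qquad\text{and}\qquad V_t(\bar h_t)\ge G_t(\bar h_t).\tag{5}$$

Define $W_t=V_t(h_t)-U_t$ and the nonnegative gap

$$g_t=\big[V_t(\bar h_t)-G_t(\bar h_t)\big]+\big[\max_aQ_t(\bar h_t,o_t,a)-Q_t(\bar h_t,o_t,a_t)\big].$$

The *ledger* of $\pi$ on $B$ is the process with $Y_s=0$ and

$$Y_{t+1}-Y_t=g_t+2HI_t+\big(r_t(h_{t+1})-\hat r_t\big)+\big(W_{t+1}-W_t\big).\tag{6}$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and by all symbols revealed before step $t$. When several simulations with independent tapes are run together, $\mathcal G_t$ includes the symbols of all of them. Launches at time $t$ are $\mathcal G_t$-measurable. Since $\pi$ is fixed and the tapes are independent of $\omega$, two facts follow. Given $\mathcal G_t$, the sequence $\omega$ has the same law as given $\mathcal F_t$. Given $\mathcal G_t$ and $\omega$, the tapes continue independently, each according to the law of $\pi$ conditioned on its revealed part.

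**Lemma 4:** The ledger has the following properties.

(a) $Y_{t+1}-Y_t\le17H$.

(b) $Y_u-Y_t\ge H\sum_{v=t}^{u-1}I_v-6H$ for $s\le t\le u\le e$.

(c) $\mathbb E[Y_{t+1}-Y_t\mid\mathcal G_t]=\alpha_t^H-\mathbb E[\hat r_t\mid\mathcal G_t]$.

(d) $|\mathbb E[\hat r_t\mid\mathcal G_{t-H},\omega]-\rho_t^\pi|\le\varepsilon$.

*Proof:* By Lemma 1, $W_t\in[-3H,2H]$, and $Q_t(h,o,a)-\mathbb E_tU_{t+1}\in[-3H,2H+1]$.

(a) The second bracket in $g_t$ is at most $5H+1$. The first is at most $3H$, because $V_t(\bar h_t)\le\max\{G_t(\bar h_t),\mathbb E_tU_{t+1}\}$. The other terms of (6) total at most $7H+1$.

(b) Let $n=\sum_{v=t}^{u-1}I_v$. The term $r_v(h_{v+1})-\hat r_v$ is at least $-1$. It vanishes unless a tape was launched in $(v-H,v]$, which is the case for at most $H(n+1)$ values $v\in[t,u)$. Summing (6) gives

$$Y_u-Y_t\ge2Hn-H(n+1)-5H.$$

(c) Given $\mathcal G_t$, the observation $o_t$ has law $p(\cdot|\bar h_t)$, and $(o_t,a_t)$ is independent of $r_t$. Hence

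$$\mathbb E[g_t\mid\mathcal G_t]=V_t(\bar h_t)-\mathbb E[r_t(h_{t+1})+V_{t+1}(h_{t+1})\mid\mathcal G_t].$$

Substitute this and (5) into (6). Everything cancels except $U_t-\mathbb E_tU_{t+1}-\mathbb E[\hat r_t\mid\mathcal G_t]$.

(d) The identity of the tape that defines $\hat r_t$ is $\mathcal G_{t-H}$-measurable. By the tower property, the conditional expectation in (d) is the expected value of $r_t$ at the state and action underlying that tape $H$ steps later. Condition further on the underlying state and memory at time $t-H$, and apply (1). ∎

**Truncation.** Set

$$L=20H,\quad\iota=\lceil\log_2N\rceil,\quad z=2^{13}\iota^2L,\quad y_j=(2\iota-j)(z+L),\quad k=y_0/H+6.$$

Since $J\le\iota$, we have $z\le y_j\le4\iota z$ for $0\le j\le J$. Also $y_0=O(\iota^3H)$ and $k=O(\iota^3)$.

For $B=\{s,\dots,e-1\}\in\mathcal B_j$, define

$$f_B=\min\{Y_e,y_j\}.$$

Let $F_B(\pi)$ be the average of $f_B$ over the tapes of $\pi$, with $\omega$ held fixed. By Lemma 4(b), $-6H\le f_B\le y_0$.

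If $k$ or more launches occur within $B$, then Lemma 4(b) gives $Y_e\ge y_0$, so $f_B=y_j$. The first $k$ tapes determine whether this happens, and if it does not, no other tape is used. Therefore $f_B$ is an $\mathcal F_e$-measurable function of the first $2|B|$ symbols of the first $k$ tapes. This function is the same for all controllers.

The next lemma is the step from one time scale to the next.

**Lemma 5:** Let $B\in\mathcal B_j$, $j\ge1$, start at time $s$, and let $B'$ and $B''$ be its two halves. For every $\pi\in\Pi_H$,

$$\mathbb E_s\big[F_B(\pi)-F_{B'}(\pi)-F_{B''}(\pi)\big]\le|B|\,(2\varepsilon+L/N).$$

*Proof:* Condition on $\mathcal F_s$, and run the simulations on $B$, $B'$ and $B''$ with independent tapes. Let $Y$ be the ledger on $B$. Let $Y'$ start at zero and follow the increments of the ledger on $B'$, then those of the ledger on $B''$. Denote the corresponding reward estimates by $\hat r_t$ and $\hat r'_t$.

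By Lemma 4(a) and (b), conditions 1 and 2 of Lemma 3 hold. By Lemma 4(c),

$$\mathbb E[Y_e-Y'_e\mid\mathcal G_t]-(Y_t-Y'_t)=\sum_{u=t}^{e-1}\mathbb E[\hat r'_u-\hat r_u\mid\mathcal G_t].\tag{7}$$

Each of the first $H$ terms is at most 1 in absolute value. By Lemma 4(d), each later term is at most $2\varepsilon$ in absolute value. Since $H+2N\varepsilon\le L$, condition 3 holds.

If we condition only on $\mathcal F_s$, Lemma 4(d) applies to every term of (7) with $t=s$. Hence $\mathbb E_s[Y_e-Y'_e]\le2|B|\varepsilon$. Moreover,

$$\frac{z^2}{1536Ly_j}\ge\frac{z}{6144\,\iota L}\ge\iota\ge\ln N.$$

Lemma 3 therefore gives

$$\mathbb E_s\min\{Y_e,y_j\}\le\mathbb E_s\min\{Y'_e,y_j+z\}+|B|(2\varepsilon+L/N).$$

Finally, $Y'_e$ is the sum of the terminal values of the ledgers on $B'$ and $B''$. Both values are at least $-L$, and $y_{j-1}=y_j+z+L$. If neither exceeds $y_{j-1}$, then $f_{B'}+f_{B''}=Y'_e$. Otherwise $f_{B'}+f_{B''}\ge y_j+z$. In both cases $\min\{Y'_e,y_j+z\}\le f_{B'}+f_{B''}$. ∎

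*Proof of Proposition 1:* Put $\delta=N^{-3}$ and

$$S_j(\pi)=\sum_{B\in\mathcal B_j}F_B(\pi),\qquad\Delta=3y_0\sqrt{8Nk\ln|\mathcal A|}.$$

Apply Lemma 2 to the blocks of $\mathcal B_j$, of length $\ell=2^jH$, with $n=N/\ell$, $\lambda=2\ell$ and $\Lambda=3y_0$. Since $\ln(1/\delta)\le k\lambda\ln|\mathcal A|$, the resulting bound is at most $\Delta$ for every $j$.

For $j\ge1$ we use the functions $f_B-f_{B'}-f_{B''}$. All three terms may be evaluated on the same $k$ tapes, since this does not change their averages. With Lemma 5 we obtain that, with probability at least $1-\delta$, all $\pi\in\Pi_H$ satisfy

$$S_j(\pi)\le S_{j-1}(\pi)+2N\varepsilon+L+\Delta.\tag{8}$$

For $j=0$ we use the functions $f_B+\sum_{t\in B}\hat r_t$. On a block of length $H$, each $\hat r_t$ depends only on the first tape. Let $A_B=\sum_{t\in B}\alpha_t^H$, and let $s(B)$ be the first step of $B$. Since $f_B\le Y_e$, Lemma 4(c) shows that the conditional mean of this function given $\mathcal F_{s(B)}$ is at most $\mathbb E_{s(B)}A_B$. With Lemma 4(d) we obtain that, with probability at least $1-\delta$, all $\pi\in\Pi_H$ satisfy

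$$S_0(\pi)+\sum_{t=1}^T\rho_t^\pi\le\sum_{B\in\mathcal B_0}\mathbb E_{s(B)}A_B+N\varepsilon+\Delta.\tag{9}$$

Next, for $B=\{s,\dots,e-1\}\in\mathcal B_0$ write

$$\mathbb E_sA_B-A_B=\sum_{t\in B}(\mathbb E_tA_B-\mathbb E_{t+1}A_B).$$

The terms are martingale differences. Each is at most $3H$ in absolute value, because $\alpha_u^H$ is $\mathcal F_t$-measurable for $u\le t$, while Lemma 1 gives

$$\mathbb E_{t+1}\sum_{u=t+1}^{e-1}\alpha_u^H=U_{t+1}-\mathbb E_{t+1}U_e\in[0,3H].$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_{B\in\mathcal B_0}\mathbb E_{s(B)}A_B\le\sum_{t=1}^T\alpha_t^H+3H\sqrt{2N\ln(1/\delta)}\le\sum_{t=1}^T\alpha_t^H+\Delta.\tag{10}$$

All of (8)–(10) hold outside an event of probability at most $(J+2)\delta\le2T^{-2}$. The partition $\mathcal B_J$ has a single block, so $S_J(\pi)\ge-L$. Summing (8) over $j$ gives

$$-S_0(\pi)\le L+J(2N\varepsilon+L+\Delta).$$

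By (1), $R_T^\pi\le\sum_t\rho_t^\pi+H+T\varepsilon$. Combining these two bounds with (9) and (10) yields

$$R_T^\pi\le\sum_{t=1}^T\alpha_t^H+O(\iota\Delta)=\sum_{t=1}^T\alpha_t^H+O\big(H\iota^{11/2}\sqrt{T\ln|\mathcal A|}\big).\qquad∎$$

### E. Proof of Proposition 2

Consider an idealized process in which the state is redrawn from $\mu_0$ whenever Algorithm 1 starts a new record. Fix $\omega$ and the sequence $(\widehat H_t)$. The length of each run of $\pi_0$ is then determined when the run starts, and it is at least $H_0$ if a new record follows. What is observed during the run is not used afterwards. By B1, the real and idealized processes can be coupled so that they differ with probability at most $T\varepsilon$. Their expected rewards differ by at most $T^2\varepsilon=1$, so we analyze the idealized process.

In a phase with parameter $H$, let $\bar V_t=V_t(h)$ when the learner holds the record $h$. During a reset begun at time $u$, let $\bar V_t=\mathbb E_tU_{u+H}$. The two definitions agree when step 4 starts a reset. In the last step of a phase, define $\bar V_{t+1}$ and $U_{t+1}$ as if the phase continued.

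Condition on $\mathcal F_t$, on $\widehat H_1,\dots,\widehat H_t$ and on the records so far. Then $\bar V_t$ is at most the conditional expectation of $r_t(x_t,a_t)+\bar V_{t+1}$. In step 5 that expectation equals $G_t(h)\ge V_t(h)$. In all other steps $\bar V$ has zero drift and the reward is nonnegative. Hence

$$\mathbb E\,r_t(x_t,a_t)\ge\mathbb E\Big[\alpha_t^{\widehat H_t}+(\bar V_t-U_t)-(\bar V_{t+1}-U_{t+1})\Big].$$

By Lemma 1, $\bar V-U\ge-3H$ at the start of a phase, and $\bar V-U\le2H$ at all times. So the last two terms sum to at least $-5H$ over a phase.

Given $\omega$, the variable $\widehat H_t$ has law $q_t$. Since each $\alpha_t^H$ is $\mathcal F_t$-measurable, $\mathbb E\alpha_t^{\widehat H_t}=\mathbb E\alpha_t^{H^*}$. Writing $n_H$ for the expected number of phases with parameter $H$, we get

$$\mathbb E\,\widehat R_T\ge\mathbb E\sum_{t=1}^T\alpha_t^{H^*}-1-5\sum_{H\in\mathcal H}Hn_H.\tag{11}$$

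We bound $n_H$ by the entropy argument for the variation of a martingale (cf. [15]). Fix $H$ and abbreviate $q_t=q_t(H)$ and $q=q_1$. The maximal coupling gives

$$n_H\le q+\sum_{t<T}\mathbb E|q_{t+1}-q_t|.$$

The sequence $(q_t)$ is a martingale in $[0,1]$, and $(\sqrt u-\sqrt v)^2\le u\ln(u/v)-u+v$. Therefore

$$\sum_{t<T}\mathbb E\big(\sqrt{q_{t+1}}-\sqrt{q_t}\big)^2\le\mathbb E[q_T\ln q_T]-q\ln q\le q\ln(1/q).$$

Also $\sum_{t<T}\mathbb E(\sqrt{q_{t+1}}+\sqrt{q_t})^2\le4Tq$. The Cauchy–Schwarz inequality gives

$$n_H\le q+2q\sqrt{T\ln(1/q)}\le q+4q\sqrt{T\ln T}+2T^{-3/2},$$

where the last step treats $q\ge T^{-4}$ and $q<T^{-4}$ separately. Finally, $\sum_HHq_1(H)=\mathbb E H^*\ge1$ and $\sum_{H\in\mathcal H}H\le2T$. Substituting into (11) proves the proposition. ∎

## References

[1] Abbasi-Yadkori, Y., Bartlett, P. L., and Szepesvári, Cs. (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055.

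[2] Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. In *International Conference on Machine Learning*.

[3] Bhatia, K. and Sridharan, K. (2020). Online learning with dynamics: A minimax perspective. arXiv:2012.01705.

[4] Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801.

[5] Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Conference on Learning Theory*.

[6] Cardoso, A. R., Wang, H., and Xu, H. (2019). Large scale Markov decision processes with changing rewards. arXiv:1905.10649.

[7] Chandrasekaran, G. and Tewari, A. (2021). Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024.

[8] Dick, T., György, A., and Szepesvári, Cs. (2014). Online learning in Markov decision processes with changing cost sequences. In *International Conference on Machine Learning*.

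[9] Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

[10] Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *International Conference on Machine Learning*.

[11] Geulen, S., Vöcking, B., and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*.

[12] Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*.

[13] Nakamura, M., Ito, K., and Ishii, H. (2026). Online switching control as learning with experts. arXiv:2611.18352.

[14] Neu, G., György, A., Szepesvári, Cs., and Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59(3):676–691.

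[15] Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26:557–567.

[16] Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450.

[17] Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. (2012). PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58(12):7086–7093.

[18] Simchowitz, M., Singh, K., and Hazan, E. (2020). Improper learning for non-stochastic control. In *Conference on Learning Theory*.

[19] Xu, Y. (2026). Online control via counterfactual tracking. arXiv:2607.13029.
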